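# Mixtures of recurrent diffusions with locally bounded drift: a de Finetti theorem up to dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Brownian motion in $\mathbb R^d$ with a drift that may depend on its whole past. We assume that the process is recurrent and that its drift is almost surely bounded over the times spent in any bounded set. For $d\le3$ we prove that three properties are equivalent: the process is a mixture of time-homogeneous recurrent diffusions with locally bounded drift; its likelihood depends only on its occupation measure and its current; and its blocks, cut at self-intersections, are exchangeable. The mixing measure is unique. It is carried by gradient drifts exactly when the likelihood depends only on the occupation measure and the present position. Both likelihood characterizations fail in every dimension $d\ge4$.

*Keywords:* Reinforced processes; Partial exchangeability; Mixture of diffusions; Intersection local time; Bayesian nonparametrics

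## 1. Introduction

The link between reinforcement and Bayesian learning for Markov chains rests on a theorem of Diaconis and Freedman (1980). It says that a recurrent process on a countable set is a mixture of Markov chains if the probability of a path depends only on its initial state and its transition counts. This is how the reinforced walk of Coppersmith and Diaconis (1986) acquires a prior. Muliere et al. (2003) took the programme to continuous time. Their reinforced process is a mixture of semi-Markov processes, and its blocks between returns to a recurrent state are exchangeable.

Our purpose is to find out whether this link survives when there is no state to return to. The test case is a reinforced diffusion in $\mathbb R^d$, which for $d\ge2$ almost surely never returns to a prescribed point. We work with recurrent processes having unit diffusion matrix and a locally bounded, path dependent drift, in the sense of (1) and (2) below. In this class the analogue of the Diaconis–Freedman theorem holds if and only if $d\le3$. Time spent and transition counts become the occupation measure and the current, and blocks are cut at the points where the path crosses itself. We do not assume stationarity, positive recurrence, or any continuity of the likelihood.

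For inference, the result gives a way to recognize that a reinforcement rule is Bayesian without exhibiting a prior. Earlier characterizations of Markov mixtures include those of Freedman (1963, 1996) for chains in continuous time, Epifani et al. (2002) for semi-Markov processes, and Rolles (2003) for reversible chains. Kallenberg (1982) studied homogeneity at a recurrent state, and Fortini et al. (2002) treated general state spaces by way of atomic kernels. Halberstam and Hutchcroft (2024) settled the transient case on a countable set. We know of no corresponding theorem for diffusions in two or more dimensions.

Surgery at self-intersections is not new. Le Gall (1987) described a Brownian path between its two visits to a double point. Pemantle et al. (2001) observed that a loop can be reversed without changing the occupation measure, and rewiring is familiar for loop soups (Werner, 2016). The block switch is that of Diaconis and Freedman. The difficulty is to deduce the Markov property from these symmetries, since they produce no exchangeable sequence to which de Finetti's theorem could be applied. We instead switch an early block with a remote one and pass to the limit.

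Section 2 introduces the processes and their long run averages. Section 3 defines exchangeability of blocks and computes the asymptotic frequency of crossings. The representation theorems are in Section 4. Section 5 treats $d\ge4$ and gives examples.

## 2. Recurrent processes with locally bounded drift

Let $\Omega$ be the space of continuous paths in $\mathbb R^d$ starting at $0$, with canonical filtration $\{\mathscr B_t\}$ and Wiener measure $P$. Write $\theta_t\omega=\omega_{t+\cdot}$, and let $\mathbb B_r$ be the closed ball of radius $r$ about $0$. The letter $K$ denotes finite constants.

Let $\mathscr R$ be the set of laws of processes
$$X_t=W_t+\int_0^tb_u\,du,\qquad t\ge0,$$
where $W$ is a Brownian motion in some filtration $\{\mathscr F_t\}$, $b$ is progressively measurable, and almost surely
$$\operatorname*{ess\,sup}_{t\ge0}\,|b_t|\,I[X_t\in\mathbb B_r]<\infty\quad\text{for every }r,\tag{1}$$
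$$\liminf_{t\to\infty}|X_t|<\infty.\tag{2}$$
The bound in (1) may be random, and need not have any moments.

Let $\mathscr V$ be the set of locally bounded Borel vector fields $v$, identified when equal almost everywhere, for which the solution of $dX=v(X)dt+dW$, $X_0=0$, does not explode and satisfies (2). Its law $P^v$ is unique by Girsanov's theorem. A *mixture of recurrent diffusions* is a law
$$Q=\int_{\mathscr V}P^v\,\Pi(dv).\tag{3}$$
Every such mixture belongs to $\mathscr R$, as one sees by revealing $v$ at time zero.

The *occupation measure* and the vector valued *current* are
$$L_t(\phi)=\int_0^t\phi(X_u)\,du,\qquad J_t(\phi)=\int_0^t\phi(X_u)\circ dX_u,\qquad\phi\in C_c^\infty(\mathbb R^d),$$
where $\circ$ denotes the Stratonovich integral. Each $Q\in\mathscr R$ has a density $Z_t$ with respect to $P$ on $\mathscr B_t$ (Liptser and Shiryaev, 2001, Chapter 7). A statistic such as $(L_t,J_t)$ *summarizes* $Q$ if, for every $t$, $Z_t$ is $P$-almost surely a measurable function of it. If $\mathscr S_t$ is the sigma-field of the statistic, an equivalent condition is
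$$E_Q[G]=E_Q\big[E_P(G\mid\mathscr S_t)\big]\quad\text{for all }t\text{ and all bounded }\mathscr B_t\text{-measurable }G.\tag{4}$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $\mathbb B_{1/2}$ and to $0$ outside $\mathbb B_1$. Put $\chi_r=\chi(\cdot/r)$ for $r=1,2,\dots$. To allow for null recurrence we use the clock
$$\zeta_t=L_t(\chi),\qquad T_N=\inf\{t:\zeta_t\ge N\}.$$

*Reduction to a dominated drift.* Call the drift *dominated* if $|b_t|\le\beta(|X_t|)$ for a nonrandom, positive, continuous and increasing $\beta$. Given $\eta>0$, condition (1) provides such a $\beta$, with $\beta(r)\ge r$, for which this inequality holds at almost all times with probability at least $1-\eta$. As soon as it has failed for a positive length of time, replace the drift by $-X_t$ forever. The new process satisfies (2), has a dominated drift, and equals $X$ with probability at least $1-\eta$. Hence, for functionals of the path, it suffices to prove tightness, convergence in probability and almost sure properties of limit laws in the dominated case.

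*Sojourns.* Suppose that the drift is dominated, and fix $r$. Set $\sigma_1=0$ and
$$\tau_i=(\sigma_i+1)\wedge\inf\{t\ge\sigma_i:|X_t|\ge r+1\},\qquad\sigma_{i+1}=\inf\{t\ge\tau_i:X_t\in\mathbb B_r\}.$$
The *sojourns* $I_i=[\sigma_i,\tau_i]$ cover the time spent in $\mathbb B_r$. Extend $X_{\sigma_i+u}-X_{\sigma_i}$, $u\le\tau_i-\sigma_i$, to a path $Y_i$ on $[0,1]$ by an independent Brownian motion. By Girsanov's theorem, the law of $Y_i$ given $\mathscr F_{\sigma_i}$ and the earlier $Y$'s has a density of norm at most $K$ in $L^2(P)$. The Cauchy–Schwarz inequality gives
$$E\,G(Y_i)\le K\|G\|_{L^2(P)},\qquad E\,G(Y_i,Y_j)\le K^2\|G\|_{L^2(P\otimes P)}\quad(i<j).\tag{5}$$

Girsanov's theorem also shows that each sojourn has conditional probability bounded away from zero of advancing $\zeta$ by at least $1/2$. By (2) there are infinitely many sojourns for some $r$. Thus $\zeta_t\to\infty$, and there are infinitely many sojourns for every $r$. The strong law for bounded martingale differences now gives, almost surely, for $0\le a<a'\le1$,
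$$\#\{i:I_i\text{ meets }\{t:aN\le\zeta_t\le a'N\}\}\le K(a'-a)N+o(N).\tag{6}$$

Let $\mathscr G$ be the countable family consisting of the constant $1$ and the functionals
$$g_{\phi,h}(\omega)=\frac{\phi(\omega_h)-\phi(\omega_0)}h,\qquad\phi(x)=x_i\chi_r(x),\quad h=1,\tfrac12,\tfrac13,\dots.$$
For $g\in\mathscr G$ define a signed measure on $[0,1]\times\mathbb R^d$ by
$$\nu_N^g(F)=\frac1N\int_0^{T_N}F(\zeta_t/N,X_t)\,g(\theta_tX)\,dt,$$
and let $\nu_N=(\nu_N^g)_{g\in\mathscr G}$. Convergence means vague convergence of the positive measures $\nu_N^1$ and $\nu_N^g+\|g\|_\infty\nu_N^1$. For an interval $A\subset[0,1]$ we write $\nu_A^g=\nu^g(A\times\cdot)$.

**Lemma 1.** *Let $Q\in\mathscr R$. Then $\{\nu_N\}$ is tight. Every limit in distribution $\nu$ almost surely has the following properties, with constants that may be random.*

*(a) For every interval $A$, the measure $\nu_A^1$ has a continuous density $\rho_A$, and $K_r^{-1}|A|\le\rho_A\le K_r|A|$ on $\mathbb B_r$.*

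*(b) For $g=g_{\phi,h}$ we have $|\nu^g|\le K_\phi\nu^1$, with $K_\phi$ independent of $h$.*

**Proof.** We may assume that the drift is dominated. By (6), the sequence is tight and $\nu_A^1(\mathbb B_r)\le K|A|$. Also $\nu_A^1(\chi)=|A|$.

Apply Itô's formula to $\phi\in C_c^\infty$ between $T_{aN}$ and $T_{a'N}$. The martingale part has bracket $O(N)$ by (6), so it is $o(N)$ in probability. In the limit,
$$\Big|\int\tfrac12\Delta\phi\,d\nu_A^1\Big|\le\int\beta(|x|)\,|\nabla\phi|\,d\nu_A^1.$$
By the Hahn–Banach theorem there is a Borel field $\bar b$ with $|\bar b(x)|\le\beta(|x|)$ such that $\int(\frac12\Delta\phi+\bar b\cdot\nabla\phi)\,d\nu_A^1=0$ for all $\phi$. A nonzero positive Radon solution of such an equation has a continuous positive density. This density satisfies Harnack's inequality on $\mathbb B_r$ with a constant depending only on $d$, $r$ and $\beta$ (Bogachev et al., 2015, Chapter 1). Together with $\nu_A^1(\chi)=|A|$, this proves (a).

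For (b), Itô's formula shows that $g_{\phi,h}(\theta_tX)$ is within $K_\phi$ of $(M_{t+h}-M_t)/h$, where $M=\int\nabla\phi(X)\cdot dW$. Let $F$ be continuous with compact support. By the stochastic Fubini theorem and (6), the contribution of $M$ to $N\nu_N^g(F)$ is a stochastic integral with bracket $O(N)$. Hence $|\nu^g(F)|\le K_\phi\nu^1(|F|)$. □

We abbreviate $\rho_{[0,1]}$ to $\rho$. The next lemma is standard, and settles uniqueness in every dimension.

**Lemma 2.** *For $v\in\mathscr V$ there is a continuous positive $\rho^v$ such that, for each $\phi\in C_c^\infty$, $P^v$-almost surely,*
$$\frac{L_t(\phi)}{\zeta_t}\to\int\phi\,\rho^v\,dx,\qquad\frac{J_t(\phi)}{\zeta_t}\to\int\big(\phi v+\tfrac12\nabla\phi\big)\rho^v\,dx.$$
*Hence there is a measurable function $\hat v$ of the path with $\hat v=v$ $P^v$-almost surely for all $v$. In (3), $\Pi$ is the law of $\hat v$ under $Q$.*

**Proof.** A recurrent nondegenerate diffusion with locally bounded drift is Harris recurrent, with an invariant Radon measure (see Bhattacharya, 1978). Ratios of integrable additive functionals converge to the ratios of their integrals under this measure (Azéma et al., 1967). Normalize it to give $\chi$ integral one. By Lemma 1 it has a continuous positive density $\rho^v$. This gives the first limit.

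The second follows because $J_t(\phi)-L_t(\phi v+\frac12\nabla\phi)$ is a martingale with bracket $O(\zeta_t)$. The limits for a countable dense set of $\phi$ determine $\rho^v$ and $v$. □

## 3. Exchangeable blocks

In this section and the next, $d\le3$.

We recall the intersection local time of independent Brownian motions $W,W'$ on $[0,1]$ (Geman et al., 1984; Chen, 2010, Chapter 2). There are measures $\alpha(y,\cdot)$ on $[0,1]^2$ such that
$$\int_RF(W_s-W'_t)\,ds\,dt=\int F(y)\,\alpha(y,R)\,dy,$$
and $\alpha(y,[0,s]\times[0,t])$ is jointly continuous. Moreover $\alpha^*=\sup_y\alpha(y,[0,1]^2)$ has moments of all orders.

The last fact comes from the usual Fourier estimate. Let $q$ be integrable with $|q(\xi)|\le(1+|\xi|)^{1/4}$, and let $m$ be even. Expanding the $m$th moment, ordering the times and using Cauchy–Schwarz gives
$$\Big\|\int q(\xi)\int_{I\times I'}e^{i\xi\cdot(W_s-W'_t)}ds\,dt\,d\xi\Big\|_{L^m}\le K_m(\Theta_I\Theta_{I'})^{1/2},$$
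where $\Theta_I=\int(1+|\eta|)^{1/2}\min(|I|,|\eta|^{-2})^2d\eta\le K|I|^{1/4}$. Kolmogorov's criterion then bounds the moments of the supremum of $\alpha$ over a unit cube in $y$, uniformly in the cube. Finally, $\alpha(y,\cdot)=0$ for $|y|>\max|W|+\max|W'|$.

Let $p_\delta\ge0$ be a smooth, even, compactly supported approximate identity, and set
$$\ell_\delta(ds,dt)=p_\delta(\omega_s-\omega_t)\,ds\,dt\quad\text{on }\{s<t\}.$$
Apply the facts above to the increments of $\omega$ on disjoint intervals. They show that, $P$-almost surely, $\ell_\delta$ converges vaguely as $\delta\to0$ to a measure $\ell$ which is carried by $\{\omega_s=\omega_t\}$ and charges no horizontal or vertical line. Call such paths *regular*, and put $\ell=0$ for the others. Every $Q\in\mathscr R$ is carried by regular paths.

If one regular path is obtained from another by permuting or reversing finitely many pieces, the rearrangement carries the measure $\ell$ of the first to that of the second, because it does so for $\ell_\delta$.

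Near the diagonal we will need
$$\kappa:=\sup_{0\le u\le1}\ell([0,u]\times[u,1])\in L^2(P).\tag{7}$$
To prove this, tile $\{0\le s<t\le1\}$ by the products of the left and right halves of dyadic intervals. There are $2^{n-1}$ squares of side $2^{-n}$, and $[0,u]\times[u,1]$ meets the interior of at most one of them. By scaling, each has mass at most $2^{-n/2}$ times a copy of $\alpha^*$. Thus $\|\kappa\|_4\le\sum_n2^{n/4}2^{-n/2}\|\alpha^*\|_4<\infty$.

We now define the symmetries. A *mark* on $\omega$ is a quadruple $z=(s,s',t,t')$ with
$$s<s'<t<t',\qquad\omega_s=\omega_t,\qquad\omega_{s'}=\omega_{t'}.$$
It cuts the path into five blocks $\mathsf{ABCDE}$, of which $\mathsf B$ and $\mathsf D$ have the same endpoints. The *switch* $\Sigma$ replaces the path by $\mathsf{ADCBE}$, and the mark by the new cut times. We call $Q$ **block exchangeable** if $\Sigma$ preserves the measure
$$Q(d\omega)\,\ell(ds,dt)\,\ell(ds',dt')\qquad\text{on }\{s<s'<t<t'\}.\tag{8}$$
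We call $Q$ **loop reversible** if $Q(d\omega)\ell(ds,dt)$ is preserved by the map $\Sigma_0$ which runs the loop $\omega|_{[s,t]}$ backwards.

**Lemma 3.** *Let $Q\in\mathscr R$ or $Q=P$.*

*(a) If $Q$ is loop reversible, it is block exchangeable.*

*(b) If $(X_t,L_t)$ summarizes $Q$, then $Q$ is loop reversible. If $(L_t,J_t)$ summarizes $Q$, then $Q$ is block exchangeable.*

**Proof.** (a) Reversing either loop of a mark, $[s,t]$ or $[s',t']$, gives a new mark and carries along the measure $\ell$ of the other crossing. So it preserves (8). Writing a bar for reversal, the switch is the composition
$$\mathsf{ABCDE}\to\mathsf{A\bar C\bar BDE}\to\mathsf{A\bar C\bar DBE}\to\mathsf{ADCBE}.$$

(b) First take $Q=P$. Let $F(\omega,s,t)$ be bounded and continuous, vanishing for $(s,t)$ outside a compact subset of $\{s<t\}$. The $\ell_\delta$-mass of this set is bounded by a finite sum of copies of $\alpha^*$. Conditioning on $\omega_t-\omega_s$ and letting $\delta\to0$, we get
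$$E_P\int F\,d\ell=\iint(2\pi(t-s))^{-d/2}\,E_P[F(\omega,s,t)\mid\omega_t=\omega_s]\,ds\,dt.$$
Under the conditional law, the increments on $[s,t]$ form a Brownian bridge from $0$ to $0$, independent of the other increments. This bridge is reversible. So $P$ is loop reversible and, by (a), block exchangeable.

For general $Q$ it suffices to show that $Z_T$ is almost everywhere unchanged by moves made before time $T$. The choice of version is immaterial, because $P$-null sets of paths are null for the two invariant measures just obtained. Both moves preserve $X_T$ and $L_T$. Further, along a sequence $h\to0$, $J_T(\phi)$ is $P$-almost surely the limit, locally uniformly in $T$, of
$$\int_0^{(T-h)^+}\frac{\phi(\omega_u)+\phi(\omega_{u+h})}2\;\frac{\omega_{u+h}-\omega_u}h\,du\tag{9}$$
(Russo and Vallois, 1995). By continuity of the path, the windows $[u,u+h]$ containing a cut contribute $o(1)$. So the current is a sum of contributions of the blocks, and $\Sigma$ preserves it. □

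Formula (9) also shows that reversing a block changes the sign of its contribution to $J$.

We next count crossings in the long run. Fix integers $r,S\ge1$, write $\psi=\chi_r$, and put
$$\lambda(ds,dt)=\psi(X_s)\psi(X_t)\,\ell(ds,dt).$$
Define $\lambda_\delta$ in the same way from $\ell_\delta$. For $g\in\mathscr G$ let
$$D_{N,\delta}(u)=\sup_R\Big|\int_Rg(\theta_tX)\,(\lambda-\lambda_\delta)(ds,dt)\Big|,$$
the supremum being over rectangles $R\subset[0,u]\times[u,T_N]$.

**Lemma 4.** *Let $Q\in\mathscr R$. As $N\to\infty$ and then $\delta\to0$, both $N^{-2}\sup_{u\le T_N}D_{N,\delta}(u)$ and $N^{-1}\sup_{u\le S}D_{N,\delta}(u)$ tend to zero in probability.*

**Proof.** Assume that the drift is dominated. For $i<j$ let $e_{ij}(\delta)$ be the same supremum taken over rectangles $R\subset I_i\times I_j$. On $I_i\times I_j$, after a shift of times, $\ell$ and $\ell_\delta$ are $\alpha(y,\cdot)$ and $(p_\delta*\alpha)(y,\cdot)$ for the pair $(Y_i,Y_j)$, with $y=X_{\sigma_j}-X_{\sigma_i}$. Let
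$$\Delta_\delta=\sup_{y,R}|(p_\delta*\alpha)(y,R)-\alpha(y,R)|\le\alpha^*.$$
By uniform continuity, $\Delta_\delta\to0$ in $L^2(P\otimes P)$. Dividing $R$ into $k^2$ equal rectangles gives
$$e_{ij}(\delta)\le2\alpha^*(Y_i,Y_j)\,o_{ij}(k)+k^2\|g\|_\infty\Delta_\delta(Y_i,Y_j).$$
Here $o_{ij}(k)$ is the largest oscillation of $\psi(X_s)\psi(X_t)g(\theta_tX)$ on a subrectangle of $I_i\times I_j$ with sides at most $1/k$.

For $\phi\in C_c^\infty$, the process $\phi(X)$ has bounded drift and diffusion coefficients. Hence $o_{ij}(k)\to0$ in $L^2$ as $k\to\infty$, uniformly in $i,j$. By (5),
$$\lim_{\delta\to0}\sup_{i<j}E\,e_{ij}(\delta)=0.$$

By (6), with probability tending to one at most $KN$ sojourns begin before $T_N$. At most one sojourn $I_i$ has $u$ in its interior, and $I_i\times I_i$ contributes at most $\|g\|_\infty(\kappa(Y_i)+\|p_\delta\|_\infty)$ to $D_{N,\delta}(u)$. By (5) and (7), the maximum of this bound over $i\le KN$ has mean $O(N)$. Summing $e_{ij}(\delta)$ over $i<j\le KN$ proves the first assertion.

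For the second, choose $i_0$ so that $\sigma_{i_0}>S$ with high probability. On that event only the indices $i\le i_0$ and $j\le KN$ occur. □

Restrict $\lambda$ to $\{s+1\le t<T_N\}$ and form two rescaled measures:

- $\Gamma_N$, on $\{0<a<a'<1\}$, is the image of $N^{-2}\lambda$ under $(s,t)\mapsto(\zeta_s/N,\zeta_t/N)$;
- $\Upsilon_N^g$, on $[0,\infty)\times(0,1)$, is the image of $N^{-1}g(\theta_tX)\lambda$ under $(s,t)\mapsto(s,\zeta_t/N)$.

With the unrestricted $\lambda$, put
$$c(u)=\lambda([0,u]\times[u,T_N]),\qquad c_N^1=\frac1N\sup_{u\le S}c(u),\qquad c_N^2=\frac1{N^2}\sup_{u\le T_N}c(u).$$

**Lemma 5.** *Let $Q\in\mathscr R$. The sequence $(X,\nu_N,\Gamma_N,(\Upsilon_N^g)_g,c_N^1,c_N^2)$ is tight, with vague topologies for the measures. In every limit, for bounded intervals $I$ and compact intervals $A<A'$ in $(0,1)$,*
$$\Gamma(A\times A')=\int\psi^2\rho_A\rho_{A'}\,dx,\qquad\Upsilon^1(I\times A)=\int_I(\psi^2\rho_A)(X_s)\,ds,\tag{10}$$
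$$\Upsilon^g(I\times A)=\lim_{\delta\to0}\int_I\psi(X_s)\,[p_\delta*(\psi\nu_A^g)](X_s)\,ds\quad\text{in probability},\tag{11}$$
$$c^1\le S\sup\psi^2\rho,\qquad c^2\le\int\psi^2\rho^2\,dx.\tag{12}$$

**Proof.** On these rectangles the restriction $t\ge s+1$ is automatic for large $N$. By Lemma 4 we may replace $\lambda$ by $\lambda_\delta$, with errors that vanish in probability as $N\to\infty$ and then $\delta\to0$. After this replacement $\Gamma_N(A\times A')$ becomes
$$\iint\psi(x)\psi(y)p_\delta(x-y)\,\nu_{N,A}^1(dx)\,\nu_{N,A'}^1(dy),$$
and $\Upsilon_N^g(I\times A)$ becomes the integral in (11) with $\nu_N$ in place of $\nu$. The same expressions with $A=A'=[0,1]$, $I=[0,S]$ and $g=1$ bound the modified $c_N^2$ and $c_N^1$.

For fixed $\delta$, these are functions of $(X,\nu_N)$ that are continuous at almost every limit point, by Lemma 1. This gives tightness. Letting $\delta\to0$ and using continuity of $\rho_A$ gives (12), and gives (10) and (11) for rectangles whose boundary is almost surely null. Such rectangles determine the measures. Since (10) defines absolutely continuous measures and $|\Upsilon^g|\le\|g\|_\infty\Upsilon^1$, all rectangles qualify. □

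## 4. The representation theorem

**Theorem 6.** *Let $d\le3$ and $Q\in\mathscr R$. The following are equivalent.*

*(i) $Q$ is a mixture of recurrent diffusions, as in (3).*

*(ii) $(L_t,J_t)$ summarizes $Q$.*

*(iii) $Q$ is block exchangeable.*

*The mixing measure is then unique, and is the law of $\hat v$.*

**Proof.** Uniqueness is Lemma 2, and (ii) implies (iii) by Lemma 3.

To see that (i) implies (ii), note that the density of $P^v$ on $\mathscr B_t$ is
$$\exp\Big(\int_0^tv(X_u)\cdot dX_u-\tfrac12L_t(|v|^2)\Big).\tag{13}$$
Choose smooth compactly supported fields $v_n\to v$ almost everywhere and locally boundedly. Their Itô integrals are functions of $(L_t,J_t)$ and converge in $P$-probability to that of $v$. So $(L_t,J_t)$ summarizes each $P^v$, and by (4) it summarizes their mixtures.

Now assume (iii). We prove (i) in four steps.

*Step 1: invariant measures of bounded mass.* Let $\Lambda_N$ be the measure $N^{-3}\lambda(ds,dt)\lambda(ds',dt')$ on the marks with
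$$s\le S,\qquad s'\ge s+1,\qquad t+1\le t'<T_N.$$
Let $e(z)$ be the sum of $\lambda(I\times I')$ over the six pairs $I<I'$ taken from $[s,s']$, $[s',t]$, $[t,t']$ and $[t',T_N]$. Then
$$\lambda([s,t]\times[t,T_N])\le e(z)\le c(s')+c(t)+c(t').\tag{14}$$
For an integer $M$, let $\Lambda_N^M$ be the restriction of $\Lambda_N$ to
$$\{c(s)\le MN,\ e(z)\le MN^2\}.$$
The switch only permutes blocks lying between $s$ and $T_N$. It therefore preserves $T_N$, $c(s)$, $e(z)$, the weights $\psi$ and the set of admitted marks. By (iii), for bounded $F$,
$$E\int F\,d\Lambda_N^M=E\int F\circ\Sigma\,d\Lambda_N^M.\tag{15}$$

The mass of $\Lambda_N^M$ is at most $SM^2$. Indeed, for fixed $(s,t)$, the retained pairs $(s',t')$ have $\lambda$-mass at most $MN^2$, by (14). Next, let $k$ be an integer and let $u\in[k,k+1]$ satisfy $c(u)\le MN$. The retained pairs $(s,t)$ with $k\le s\le u$ lie in $[0,u]\times[u,T_N]$, so they have mass at most $MN$. Taking the supremum over such $u$ and summing over $0\le k<S$ proves the bound.

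The macroscopic position of a mark is $a=(a_1,a_2,a_3)=(\zeta_{s'},\zeta_t,\zeta_{t'})/N$. For $n\ge5$ put
$$\Phi(a)=\big(\min\{a_1,\,a_2-a_1,\,a_3-a_2,\,1-a_3\}-1/n\big)^+.$$
Since $\zeta_s\le S$, the switch interchanges the first and third gaps up to $S/N$. Thus it changes $\Phi$ by $O(1/N)$. On $\{\Phi>0\}$ the ordering constraints on a mark hold automatically for large $N$. There, the image of $g(\theta_tX)\Lambda_N$ in the variables $(s,a)$ is
$$\Upsilon_N^g(ds,da_2)\,\Gamma_N(da_1,da_3),\qquad s\le S.\tag{16}$$

Consider functions $f(s,\omega)=f_0(s)f_1(\omega)$, where $f_0$ is continuous with support in some $[u,S]$ and $f_1$ is bounded, continuous and $\mathscr B_u$-measurable. Fix a countable family of these which, as $S$ varies, determines measures on the predictable sigma-field of $(0,\infty)\times\Omega$. Define the uniformly bounded sequences
$$U_N^M=\int\Phi(a)\,f(s,X)\,[g(\theta_sX)-g(\theta_tX)]\,\Lambda_N^M(dz).$$
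Pass to a subsequence along which these and the variables of Lemma 5 converge jointly in distribution, for all $r,S,M,n,f,g$. By Skorokhod's theorem we may take the convergence to be almost sure. The limiting path $X$ has law $Q$.

By (12) and (14), $\Lambda_N^M=\Lambda_N$ for all large $N$ on the event
$$E_M=\Big\{S\sup\psi^2\rho<M,\quad3\int\psi^2\rho^2\,dx<M\Big\}.$$
These events depend only on $\rho$, and their union has probability one.

*Step 2: the long run averages are constant in time.* Write $\bar\nu^g=\nu^g_{[0,1]}$. We claim that almost surely
$$\nu_A^g=|A|\,\bar\nu^g\quad\text{for all intervals }A\text{ and all }g\in\mathscr G.\tag{17}$$
Take $r=S=1$, and fix $g$ and $\varphi\in C_c(\mathbb R^d)$. By Lemma 1, $m(a)=\nu_{[0,a]}^g(\varphi)$ is Lipschitz with $m(0)=0$. Its counterpart for $\nu_N$ therefore converges to it uniformly. For $0<\varepsilon<1/n$ set
$$m^\pm(u)=\frac1{\varepsilon N}\int g(\theta_wX)\,\varphi(X_w)\,I[0<\pm(\zeta_w-\zeta_u)<\varepsilon N]\,dw,$$
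and apply (15) to
$$F=\Phi(a)\,\big(1\wedge|m^-(t)-m^+(t)|\big).$$
Before the switch, the third cut lies between $\mathsf C$ and $\mathsf D$. Afterwards it lies between $\mathsf C$ and $\mathsf B$. Since $g$ looks at most one unit of time ahead,
$$F\circ\Sigma=\Phi(a)\,\big(1\wedge|m^-(t)-m^+(s)|\big)+O(1/N)$$
uniformly.

Let $\Lambda(da)=\Upsilon^1([0,1]\times da_2)\,\Gamma(da_1,da_3)$. By (10) and Lemma 1(a), $\Lambda$ is equivalent to Lebesgue measure on $\{0<a_1<a_2<a_3<1\}$. Letting $N\to\infty$ in (15), and using (16), Fatou's lemma and the mass bound, we obtain
$$E\Big[I_{E_M}\int\Phi\Big(1\wedge\Big|\frac{m(a_2)-m(a_2-\varepsilon)}\varepsilon-\frac{m(\varepsilon)}\varepsilon\Big|\Big)d\Lambda\Big]$$
$$\le E\Big[M^2\wedge\int\Phi\Big(1\wedge\frac{|2m(a_2)-m(a_2-\varepsilon)-m(a_2+\varepsilon)|}\varepsilon\Big)d\Lambda\Big].$$
Since $m$ is differentiable almost everywhere, the right side tends to zero with $\varepsilon$. Hence there is a sequence $\varepsilon_k\to0$ such that, almost surely on $E_M$,
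$$m(\varepsilon_k)/\varepsilon_k\to m'(a_2)\quad\text{for almost every }a_2\in(2/n,1-2/n).$$
The left side does not depend on $a_2$. Letting $M,n\to\infty$, we see that $m$ is linear. A countable dense set of $\varphi$ gives (17).

*Step 3: the future after $s$ is an average of remote futures.* Let $H$ be a bounded Lipschitz function of finitely many of the totals $\nu_{N,[0,1]}^g(\varphi)$. A switch alters the contributions to these totals only within unit time of the four cuts. So it changes $H$ by $O(1/N)$.

The blocks $\mathsf B$ and $\mathsf D$ last at least one unit of time. The switch therefore interchanges $g(\theta_sX)$ and $g(\theta_tX)$, while it leaves $f(s,X)$ unchanged. Thus (15) gives $E[HU_N^M]\to0$, and the limit $U^M$ satisfies
$$E[U^M\mid\bar\nu]=0,\qquad\bar\nu=(\bar\nu^g)_{g\in\mathscr G}.\tag{18}$$

Take $g=g_{\phi,h}$ and put $q_\delta=\psi\cdot p_\delta*(\psi\bar\nu^g)$. By Lemma 1(b),
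$$|q_\delta|\le K_\phi\,\psi\cdot p_\delta*(\psi\rho),\tag{19}$$
and the right side converges uniformly to $K_\phi\psi^2\rho$. Combine (10), (11), (16) and (17), approximating $f(\cdot,X)$ uniformly by step functions. On $E_M$ this gives
$$U^M=\gamma\lim_{\delta\to0}\int f(s,X)\big[(\psi^2\rho)(X_s)\,g(\theta_sX)-q_\delta(X_s)\big]ds,\tag{20}$$
where $\gamma=\int\Phi\,da\int\psi^2\rho^2\,dx>0$. The limit is in probability, hence almost sure along one sequence of $\delta$ for all the countably many parameters.

Let $\mu$ be the conditional law of $X$ given $\bar\nu$, and fix $\bar\nu$ outside a null set. Both $\gamma$ and $E_M$ are determined by $\bar\nu$. By (18)–(20) and bounded convergence, the $\mu$-expectation of the integral in (20) tends to zero along the sequence.

Let $\pi=\int_0^\infty e^{-s}\mu(X_s\in\cdot)\,ds$. By (19), this sequence of functions $q_\delta$ has a weak limit point in $L^2(\pi)$ of the form $\psi^2\rho\,k^{(r)}$, with $|k^{(r)}|\le K_\phi$. Therefore
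$$E_\mu\int f(s,X)\,(\psi^2\rho)(X_s)\,\big[g(\theta_sX)-k^{(r)}(X_s)\big]ds=0.$$
This extends to all bounded predictable $f$ vanishing for large $s$.

On the shell $G_r=\{(r-1)/2\le|x|<r/2\}$ we have $\psi=1$, and $\rho$ is bounded below. Replace $f$ by $f\,I[X_s\in G_r]/\rho(X_s)$ and sum over $r$. We obtain a Borel function $k_{\phi,h}$ on $\mathbb R^d$, bounded by $K_\phi$, such that for $u<u'$
$$E_\mu\Big[\int_u^{u'}\Big(\frac{\phi(X_{s+h})-\phi(X_s)}h-k_{\phi,h}(X_s)\Big)ds\;\Big|\;\mathscr B_u\Big]=0.\tag{21}$$

*Step 4: identification of $\mu$.* As $h\to0$, the integral of the difference quotient in (21) converges boundedly to $\phi(X_{u'})-\phi(X_u)$. The functions $k_{\phi,h}$ have a bounded weak limit point $k_\phi$ in $L^2(\pi)$. Hence
$$\phi(X_t)-\int_0^tk_\phi(X_s)\,ds$$
is a $\mu$-martingale for each $\phi=x_i\chi_r$.

Define $v_i=k_{x_i\chi_r}$ on $G_r$. The field $v$ is locally bounded. Since $x_i\chi_r=x_i$ on the open ball of radius $r/2$, which contains $G_r$, the process $X_t-\int_0^tv(X_s)ds$ is a local martingale under $\mu$. The dyadic quadratic covariation of $X$ is $t$ times the identity, $Q$-almost surely and hence $\mu$-almost surely. By Lévy's theorem, this local martingale is a Brownian motion.

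Property (2) also passes from $Q$ to $\mu$. Thus $v\in\mathscr V$ and $\mu=P^v$. By Lemma 2, $v$ depends measurably on $\mu$, and averaging over $\bar\nu$ gives (3). □

Discarding the current singles out the reversible diffusions.

**Theorem 7.** *Let $d\le3$ and $Q\in\mathscr R$. The following are equivalent.*

*(i) $Q$ has the form (3), and $\Pi$-almost every $v$ is the gradient of a locally Lipschitz function.*

*(ii) $(X_t,L_t)$ summarizes $Q$.*

*(iii) $Q$ is loop reversible.*

*In that case $L_t/\zeta_t$ converges vaguely, almost surely, to a measure with a positive locally Lipschitz density $\rho$. Given $\rho$, the process is the diffusion*
$$dX=\tfrac12\nabla\log\rho(X)\,dt+dW.$$

**Proof.** Let $v=\nabla V$ and let $V_n$ be mollifications of $V$. The Itô integral in (13) is the limit in probability of $V_n(X_t)-V_n(0)-\frac12L_t(\Delta V_n)$. By (4), (i) implies (ii). By Lemma 3, (ii) implies (iii).

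Assume (iii). By Lemma 3 and Theorem 6, $Q$ has the form (3). Fix $\phi\in C_c^\infty$, write $J_t=J_t(\phi)$, and let $j=\lim J_t/\zeta_t$, which exists by Lemma 2. We show that $j=0$ almost surely.

Take $r=S=1$. Let $\Xi_N$ be $N^{-1}\lambda$ on $\{s\le1,\ s+1\le t<T_N\}$, and let $\Xi_N^M$ be its restriction to $\{c(s)\le MN\}$. As in Step 1, $\Xi_N^M$ has mass at most $M$, and $Q(d\omega)\Xi_N^M(ds,dt)$ is invariant under $\Sigma_0$. Put
$$F(\omega,s,t)=I[\,j\ne0,\ j\cdot J_t\le0\,].$$
Almost surely $F$ vanishes for all large $t$, and the $\Xi_N$-mass of any bounded range of $t$ is $O(1/N)$. By invariance and bounded convergence,
$$E\int F\circ\Sigma_0\,d\Xi_N^M=E\int F\,d\Xi_N^M\to0.$$

Reversing the loop leaves $j$ unchanged and replaces $J_t$ by $2J_s-J_t$. So on $\{j\ne0\}$ we have $F\circ\Sigma_0=1$ for $s\le1$ and all large $t$. On this event the total mass of $\Xi_N^M$ therefore tends to zero in probability, for every $M$.

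On the other hand, $\Xi_N^M=\Xi_N$ when $c_N^1\le M$, and $\{c_N^1\}$ is tight. The mass of $\Xi_N$ is at least $\Upsilon_N^1([0,1]\times[\frac13,\frac23])$, whose limits in distribution are almost surely positive by (10). It follows that $Q(j\ne0)=0$.

By Lemma 2, for $\Pi$-almost every $v$ we have $\nabla\rho^v=2v\rho^v$ in the sense of distributions. Hence $\rho^v$ is locally Lipschitz and $v=\frac12\nabla\log\rho^v$. This proves (i) and the last assertion. □

The proof of Theorem 6 also yields a law of Hewitt–Savage type. It applies, for instance, to planar Brownian motion.

**Corollary 8.** *Let $d\le3$ and $v\in\mathscr V$. An event that is invariant under switches, almost everywhere for the measure (8) with $Q=P^v$, has $P^v$-probability $0$ or $1$. In particular, the process $(X_t,L_t,J_t)$ has a trivial tail sigma-field under $P^v$.*

**Proof.** Let $G$ be such an event with positive probability. Then $Q=P^v(\cdot\mid G)$ is block exchangeable. It is bounded by a multiple of $P^v$, so it inherits the conclusions of Lemmas 1 and 5, property (2) and the quadratic covariation. Steps 1–4 use nothing else about $Q$, so $Q$ has the form (3). Since $\hat v=v$ $Q$-almost surely, $Q=P^v$ and $P^v(G)=1$.

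Tail events are invariant, because a switch leaves $(X_u,L_u,J_u)$ unchanged for $u\ge t'$. □

## 5. Examples and concluding remarks

### 5.1. Four or more dimensions

**Theorem 9.** *Let $d\ge4$. Then $L_t$ alone summarizes every $Q\in\mathscr R$, and some $Q\in\mathscr R$ is not of the form (3). Thus (ii) does not imply (i) in either Theorem 6 or Theorem 7.*

**Proof.** Brownian paths in $\mathbb R^d$, $d\ge4$, have no double points (Dvoretzky et al., 1950). For such a path the support of $L_t$ is a simple arc with one end at $0$. The point $\omega_u$ is the end of the initial subarc of mass $u$. So $\omega|_{[0,t]}\mapsto L_t$ is a Borel injection on a set of full measure, and its inverse is Borel. Every density $Z_t$ is therefore a function of $L_t$.

Now let $Q$ have drift $b_t=-X_t+e\,I[t\le1]$, with $e$ a unit vector. Then $Q\in\mathscr R$. It is absolutely continuous, on the whole path space, with respect to the Ornstein–Uhlenbeck law $P^{v_0}$, where $v_0(x)=-x$. So $\hat v=v_0$ $Q$-almost surely. If (3) held, Lemma 2 would give $Q=P^{v_0}$, which is false. □

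The same argument shows that for $d\ge4$ the tail sigma-field of $(L_t)$ determines the entire path. So the tail triviality in Corollary 8 fails as well.

### 5.2. Reinforcement with and without an explicit prior

Take disjoint bounded cells $C_1,\dots,C_k$. Let the drift be $-X_t$ outside the cells, and in $C_i$ let it be
$$b_t=\frac{\int_0^tI[X_u\in C_i]\,dX_u}{1+L_t(C_i)}.$$
Each cell acts as an urn that reinforces the displacements already made in it. Here the prior can be found directly. By Gaussian conjugacy, it assigns independent standard normal drifts to the cells.

The theorems are needed when no such computation is available. Let $d\le3$, and consider probability measures
$$Q_T=F_T(X_T,L_T)\cdot P,$$
with arbitrary measurable $F_T\ge0$. Suppose that $Q_T(G)\to Q(G)$ as $T\to\infty$ for all $G\in\mathscr B_t$ and all $t$, and that $Q\in\mathscr R$. By the Markov property of $P$, the density of $Q_T$ on $\mathscr B_t$, $t\le T$, is a function of $(X_t,L_t)$. Condition (4) passes to the limit. By Theorem 7, $Q$ is a diffusion in a random potential.

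Bolthausen et al. (2017) obtained a mixture of this kind for mean-field Coulomb attraction, using large deviations. The argument here needs no regularity of $F_T$. However, it takes the existence of the limit in $\mathscr R$ as a hypothesis, and it does not compute the potential.

### 5.3. Limits of the result

Conditions (1) and (2) hold for every mixture (3). So for $d\le3$, Theorem 6 characterizes these mixtures completely. It does not cover unknown diffusion matrices, or environments as rough as that of the linearly reinforced motion of Lupu et al. (2020). We do not know whether a representation by more singular Markov processes holds when (1) is replaced by local absolute continuity alone.

## References

Azéma, J., Kaplan-Duflo, M., Revuz, D., 1967. Mesure invariante sur les classes récurrentes des processus de Markov. Z. Wahrsch. Verw. Gebiete 8, 157–181.

Bhattacharya, R.N., 1978. Criteria for recurrence and existence of invariant measures for multidimensional diffusions. Ann. Probab. 6, 541–553.

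Bogachev, V.I., Krylov, N.V., Röckner, M., Shaposhnikov, S.V., 2015. Fokker–Planck–Kolmogorov Equations. American Mathematical Society, Providence.

Bolthausen, E., König, W., Mukherjee, C., 2017. Mean-field interaction of Brownian occupation measures II: a rigorous construction of the Pekar process. Comm. Pure Appl. Math. 70, 1598–1629.

Chen, X., 2010. Random Walk Intersections: Large Deviations and Related Topics. American Mathematical Society, Providence.

Coppersmith, D., Diaconis, P., 1986. Random walk with reinforcement. Unpublished manuscript.

Diaconis, P., Freedman, D., 1980. De Finetti's theorem for Markov chains. Ann. Probab. 8, 115–130.

Dvoretzky, A., Erdős, P., Kakutani, S., 1950. Double points of paths of Brownian motion in $n$-space. Acta Sci. Math. (Szeged) 12, 75–81.

Epifani, I., Fortini, S., Ladelli, L., 2002. A characterization for mixtures of semi-Markov processes. Statist. Probab. Lett. 60, 445–457.

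Fortini, S., Ladelli, L., Petris, G., Regazzini, E., 2002. On mixtures of distributions of Markov chains. Stochastic Process. Appl. 100, 147–165.

Freedman, D.A., 1963. Invariants under mixing which generalize de Finetti's theorem: continuous time parameter. Ann. Math. Statist. 34, 1194–1216.

Freedman, D.A., 1996. De Finetti's theorem in continuous time. In: Statistics, Probability and Game Theory, IMS Lecture Notes, Vol. 30, pp. 83–98.

Geman, D., Horowitz, J., Rosen, J., 1984. A local time analysis of intersections of Brownian paths in the plane. Ann. Probab. 12, 86–107.

Halberstam, N., Hutchcroft, T., 2024. Proof of the Diaconis–Freedman conjecture on partially-exchangeable processes. arXiv:2405.20276.

Kallenberg, O., 1982. Characterizations and embedding properties in exchangeability. Z. Wahrsch. Verw. Gebiete 60, 249–281.

Le Gall, J.-F., 1987. Le comportement du mouvement brownien entre les deux instants où il passe par un point double. J. Funct. Anal. 71, 246–262.

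Liptser, R.S., Shiryaev, A.N., 2001. Statistics of Random Processes I, 2nd Edition. Springer, Berlin.

Lupu, T., Sabot, C., Tarrès, P., 2020. Fine mesh limit of the VRJP in dimension one and Bass–Burdzy flow. Probab. Theory Related Fields 177, 55–90.

Muliere, P., Secchi, P., Walker, S.G., 2003. Reinforced random processes in continuous time. Stochastic Process. Appl. 104, 117–130.

Pemantle, R., Peres, Y., Pitman, J., Yor, M., 2001. Where did the Brownian particle go? Electron. J. Probab. 6, paper 10.

Rolles, S.W.W., 2003. How edge-reinforced random walk arises naturally. Probab. Theory Related Fields 126, 243–260.

Russo, F., Vallois, P., 1995. The generalized covariation process and Itô formula. Stochastic Process. Appl. 59, 81–104.

Werner, W., 2016. On the spatial Markov property of soups of unoriented and oriented loops. In: Séminaire de Probabilités XLVIII. Springer, pp. 481–503.
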